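\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\emp}{\mathsf{emp}}
\newcommand{\alloc}{\mathsf{alloc}}
\newcommand{\self}{\mathsf{self}}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\link}{\mathsf{link}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\wand}{\mathrel{-\!\!*}}
\newcommand{\pto}{\hookrightarrow}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{Every R.E.\ Turing Degree Occurs in Wand-Free
$\exists^*\forall^*$ Separation Logic with a Presburger Relation on
Pairs of Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reynolds, Iosif and Serban asked which parts of linear arithmetic can
constrain addresses in the Bernays-Sch\"onfinkel-Ramsey
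($\exists^*\forall^*$) fragment of Separation Logic without making it
undecidable. We show that, for sentences without the magic wand, there
is no effective answer. For every recursively enumerable set $A$ we
construct a Presburger-definable binary relation on $\Z^2$ such that
wand-free satisfiability over this relation, with equality and
numerals, is Turing-equivalent to $A$. With locations in $\Z$, there
are decidable wand-free cases of arbitrarily high complexity, and
recognizing the decidable cases is $\Pi^0_2$-hard. The magic wand
removes all of this variety. With the wand and one record field,
satisfiability over any countably infinite structure with finitely many
relations is \textsc{PSPACE}-complete, \textsc{NEXPTIME}-complete, or at
least as hard as the halting problem. For Presburger-definable
relations one can decide which of the three cases applies.
\end{abstract}

\section{Introduction}

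Verification conditions for pointer programs are often entailments
between existentially quantified formulae of Separation Logic ($\SL$).
Such an entailment fails exactly when a sentence with quantifier prefix
$\exists^*\forall^*$ is satisfiable. If the program computes with
addresses, the sentence also contains arithmetic constraints. Reynolds,
Iosif and Serban \cite{RIS} proved that full linear integer arithmetic
makes satisfiability undecidable, and asked whether weaker constraints,
such as difference bounds or octagons, behave better.

As an example, let $E$ be a relation on addresses, write $x\pto y$ when
the cell at $x$ contains $y$, and consider the sentence
\begin{equation}\label{eq:reach}
a\pto\nil\ \wedge\ \forall x\forall y\,.\,
x\pto\nil\wedge E(x,y)\Rightarrow y\pto\nil .
\end{equation}
It allocates everything that is $E$-reachable from $a$. Heaps are
finite, so it expresses that the iteration of $E$ from $a$ stays within
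a finite set. If $E$ is $y=2x$, the iteration supplies an unlimited
number of addresses, each determined by the previous one. Similar
sentences can then store an arbitrary computation at these addresses,
and satisfiability is undecidable. If $E$ is $2y=3x$, every iteration is
finite, and we shall see that satisfiability is decidable for all
$\exists^*\forall^*$ sentences without the magic wand.

One might expect a dichotomy: either iterations are harmless, or they
provide enough memory to encode the halting problem. Our main
construction separates these two effects. We let $E$ simulate a chosen
machine, and replace each address by a block of indistinguishable
addresses, with blocks of growing size. Sentence (\ref{eq:reach}) still
tests whether that machine halts. However, a wand-free sentence cannot
force a pointer to an unnamed address in another large block, and so it
cannot use the blocks to run a computation of its own.

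We prove the following results. Over integer locations, formulae may use
equality, numerals and the given relations, and nothing else.
\begin{enumerate}
\item For every recursively enumerable (r.e.) set $A$ there is a
  Presburger-definable binary relation on $\Z^2$ over which wand-free
  $\exists^*\forall^*$ satisfiability is Turing-equivalent to $A$, for
  any number of record fields (Theorem~\ref{thm:degrees}). Recognizing
  the decidable cases is $\Sigma^0_3$-complete.
\item For Presburger-definable binary relations on $\Z$, recognizing the
  decidable wand-free cases is $\Pi^0_2$-hard, and no computable time
  bound covers all of them (Theorem~\ref{thm:integers}).
\item With the magic wand and one field, we classify all countably
  infinite location structures with finitely many relations. The problem
  is \textsc{PSPACE}-complete, \textsc{NEXPTIME}-complete or
  $\Sigma^0_1$-hard, and the criterion is effective for
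  Presburger-definable relations (Theorem~\ref{thm:wand}).
\end{enumerate}
In particular, with one field, difference bounds give undecidability
even without the wand, and the order alone does so with the wand.

\medskip\noindent\textbf{Related Work}
Quantifier-free $\SL$ is \textsc{PSPACE}-complete \cite{CYO,Yang}. The
same bound was claimed in \cite{RIS} for $\exists^*\forall^*$ sentences
over uninterpreted locations. Echenim, Iosif and Peltier showed that
this problem is in fact undecidable with two fields, and that it is
\textsc{PSPACE}-complete if the wand is suitably restricted \cite{EIP}
or if there is only one field \cite{EIPone}. The first case of
Theorem~\ref{thm:wand} is essentially the latter result. Horbach, Voigt
and Weidenbach \cite{HVW} strengthened the arithmetic lower bound of
\cite{RIS} to cells that hold one bit, still using addition. For
entailments with inductive definitions, Echenim and Peltier \cite{EP}
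gave a sufficient condition for undecidability that covers successor
and order. Lemma~\ref{lem:matching} uses their device of isolating a
location by two comparisons. All of these results place a fragment in
\textsc{PSPACE} or make it as hard as the halting problem. We know of no
earlier fragment of $\SL$ of intermediate degree. A result in the same
spirit for constraint satisfaction is due to Bodirsky and Grohe
\cite{BG}.

Lemma~\ref{lem:graph} combines classical techniques: restarting a
machine in order to control its behaviour on unreachable configurations
\cite{Shepherdson,KS}, recording a history to make it reversible
\cite{Bennett}, and coding counters by prime powers
\cite{Minsky,Conway}. The structures on the decidable side of
Theorem~\ref{thm:wand} are known as finitely partitioned \cite{HM,LT}.
The lower bounds in that theorem use a prefix-synchronized code
\cite{Gilbert} and propagate a binary relation along a function, as in
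classical reduction classes \cite{BGG}.

\section{Preliminaries}

A \emph{location structure} $\LL=(L,R_1,\ldots,R_p)$ is a countably
infinite set with finitely many relations and a distinguished element
$\nil$. It is \emph{arithmetic} if $L=\Z^d$, $\nil$ is the origin, and
each $R_i$ is definable in Presburger arithmetic. A \emph{term} is a
variable or a constant. The constants are $\nil$ and, in an arithmetic
structure, a binary numeral for each location. There are no function
symbols, so formulae cannot add locations or take their coordinates.
Quantifier-free formulae with $k\geq1$ fields are given by
\[
\varphi ::= t\approx t' \mid R_i(\vec t) \mid \emp \mid
t\mapsto(t_1,\ldots,t_k) \mid \neg\varphi \mid \varphi\wedge\varphi \mid
\varphi*\varphi \mid \varphi\wand\varphi .
\]

A \emph{state} $(s,h)$ consists of a valuation $s$ of the variables and
a \emph{heap}, that is, a finite partial map $h:L\rightharpoonup L^k$.
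A pair $(\ell,h(\ell))$ is a \emph{cell} with \emph{address} $\ell$, and
the entries of $h(\ell)$ are its \emph{fields}. We write $\|h\|$ for the
number of cells. The semantics is that of \cite{RIS}. The \emph{pure}
atoms $t\approx t'$ and $R_i(\vec t)$ do not depend on $h$. The atom
$\emp$ says that $h$ is empty, and $t\mapsto\vec t$ says that $t$ is not
$\nil$ and that $h$ is the single cell described. The formula
$\varphi*\psi$ holds if $h$ splits into two parts that satisfy $\varphi$
and $\psi$. The \emph{magic wand} $\varphi\wand\psi$ holds if
$h\uplus h'$ satisfies $\psi$ for every heap $h'$ that satisfies
$\varphi$ and has no address in common with $h$. We abbreviate
$t\mapsto\vec t*\top$ by $t\pto\vec t$. When fewer than $k$ fields are
written, the others are $\nil$.

\medskip\noindent\textbf{The Satisfiability Problems}
We denote by $\Sat_k(\LL)$ the satisfiability problem over $\LL$ for
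sentences $\exists\vec x\forall\vec y\,.\,\varphi$, with $\varphi$
quantifier-free, and by $\Sat^-_k(\LL)$ its restriction to
\emph{wand-free} sentences, in which $\wand$ does not occur. For a given
sentence, $n$ is the length of $\vec y$, $m$ is the number of its
distinct terms, always counting $\nil$, and $r=m+|\varphi|$, where
$|\varphi|$ is the length of $\varphi$.

The \emph{view} of a state consists of the truth values of all pure
atoms over these $m$ terms, the set of tuples of terms that denote a
cell of $h$, and the number $\min(\|h\|,r)$. The \emph{full view} also
records which terms denote elements of $\dom(h)$. The next lemma is a
form of a standard result \cite{Yang,CYO,EIP}.

\begin{lemma}\label{lem:view}
The truth value of $\varphi$ in a state is determined by the full view,
and by the view if $\varphi$ is wand-free. It can be computed from these
data in space polynomial in the length of the sentence.
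\end{lemma}
\begin{proof}
For views, call a cell \emph{named} if its address and fields are values
of terms. For full views, call it named if its address is. The other
cells are \emph{anonymous}. In two states with the same (full) view, the
named cells correspond and there are at most $m$ of them. The numbers of
anonymous cells are therefore equal or both at least $|\varphi|$.

By induction, a subformula $\psi$ has the same value on any two heaps
whose named cells correspond and whose numbers of anonymous cells are
equal or both at least $|\psi|$. This is clear for atoms and Boolean
connectives. For $\psi_1*\psi_2$, we copy a split by distributing the
named cells in the same way, and the anonymous cells so that their
numbers in part $i$ are equal or both at least $|\psi_i|$. For
$\psi_1\wand\psi_2$ and full views, we copy an extension by one with
corresponding named cells and equally many anonymous cells, which is
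possible because $L$ is infinite.

To compute the value, replace the pure atoms by their truth values, build
a heap of at most $r$ cells with the given data, and apply the model
checking algorithm of \cite{CYO}. \qed
\end{proof}

If $\LL$ is arithmetic, the existence of a model with at most $b$ cells
is thus expressed by a computable Presburger sentence: quantify over the
addresses and fields, and replace $\varphi$ by the disjunction of the
full views that make it true. Hence $\Sat_k(\LL)$ and $\Sat^-_k(\LL)$ are
r.e., uniformly in the definition of $\LL$.

\medskip\noindent\textbf{Queue Programs}
We use a variant of lag systems \cite{Wang}. A \emph{queue program} is a
partial map $P:\Delta^3\rightharpoonup\Delta^+$, for a finite alphabet
$\Delta$. It acts on words of length at least $3$. If the word begins
with $abc$, the program deletes $a$ and appends $P(abc)$, or halts if
$P(abc)$ is undefined. The \emph{trace} $u_0u_1\ldots$ is the input
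followed by all appended letters. Let $j_0$ be the length of the input.
Step $i\geq0$ writes $P(u_iu_{i+1}u_{i+2})$ at positions
$j_i,\ldots,j_{i+1}-1$ of the trace, where $i+3\leq j_i<j_{i+1}$.

Queue programs simulate Turing machines. Write a configuration as
$\#\#c_1\ldots c_q$, where $c_1$ and $c_q$ are the blank $\Box$ and one
letter also carries the state. Put $P(\#\#c)=\#\#\Box$ and
$P(c\#\#)=\Box$ for $c\neq\#$. For $b\neq\#$, let $P(abc)$ be the next
content of a tape square holding $b$ between $a$ and $c$, reading $\#$
as $\Box$, and leave it undefined if $b$ carries a halting state. Each
pass produces the next configuration with two more blanks. We fix the
program $P$ obtained from a universal machine. On inputs of this form,
its halting problem is $\Sigma^0_1$-complete, and an infinite trace is
never ultimately periodic.

\section{Decidability and Complexity without the Magic Wand}

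We first build a Presburger-definable graph whose components are paths,
and in which finiteness of a path depends only on a given r.e.\ set. We
then turn its vertices into blocks of locations and reduce wand-free
satisfiability to a monadic question about the graph.

\subsection{A Presburger-Definable Graph}

A \emph{counter machine} has finitely many control states, counters over
$\N$ and transitions. A transition has a source state and a target
state, tests some counters for being zero or nonzero, and adds a fixed
vector to the counters. Each transition is therefore injective on
configurations. At most one transition applies to a configuration, and
the machine halts if none does. Fix a counter machine $M_0$, and let $A$
be the set of $a\in\N$ such that $M_0$ halts when started with counters
$(a,0,\ldots,0)$. Every r.e.\ set arises in this way, effectively
\cite{Minsky}. A \emph{ray} is a directed graph isomorphic to $\N$ with
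the successor relation.

\begin{lemma}\label{lem:graph}
From $M_0$ one can compute a Presburger definition of a graph
$G=(\N,E)$, in which $0$ is isolated, with the following properties.
\begin{enumerate}
\item Every connected component is a finite directed path or a ray, and
  has infinitely many isomorphic copies. Paths of all finite lengths
  occur.
\item From $a\in\N$ one can compute a vertex $v_a>0$ whose component is
  finite if and only if $a\in A$.
\item There is an algorithm which, given any vertex $v$, either
  correctly reports that its component is finite, or returns $a\in\N$
  such that the component is finite if and only if $a\in A$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Restarting.} Let $M$ have the counters of $M_0$ and four more,
called $\mathit{in}$, $\mathit{bound}$, $\mathit{fuel}$ and
$\mathit{tmp}$. It repeats the following round.
\begin{enumerate}
\item[(i)] Decrement $\mathit{fuel}$, $\mathit{tmp}$ and the counters of
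  $M_0$ to zero.
\item[(ii)] Increment $\mathit{bound}$. Using $\mathit{tmp}$, copy
  $\mathit{in}$ to the first counter of $M_0$ and $\mathit{bound}$ to
  $\mathit{fuel}$.
\item[(iii)] Run $M_0$ from its initial state, decrementing
  $\mathit{fuel}$ at each step. Halt if $M_0$ halts, and end the round
  when $\mathit{fuel}$ is zero.
\end{enumerate}
Each inner loop decrements a counter that it does not increment. From
any configuration, reachable or not, $M$ therefore halts or arrives at
the start of a round. From the start of a round with $\mathit{in}=a$, it
halts if and only if $a\in A$.

\emph{Reversibility.} Number the transitions of $M$ from $1$ to $B-1$.
Consider tuples $(\gamma,H,z,\sigma)$, where $\gamma$ is a configuration
of $M$, $H,z\in\N$ and $\sigma\in\{0,1\}$, with the edges
\begin{align*}
(\gamma,H+1,z,\sigma)&\to(\gamma,H,z+1,\sigma),\\
(\gamma,0,z,\sigma)&\to(\gamma',Bz+i,0,1-\sigma)
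\quad\text{if transition $i$ leads from $\gamma$ to $\gamma'$.}
\end{align*}
A tuple has at most one successor. It also has at most one predecessor:
its third entry determines which rule was used, and for the second rule
its second entry determines $i$ and $z$, after which $\gamma'$ determines
$\gamma$. The pair $(H+z,z)$ increases lexicographically along edges, so
there is no cycle and no infinite backward chain. Thus every component
is a finite path or a ray. The component of $(\gamma,H,z,\sigma)$ is
finite if and only if $M$ halts from $\gamma$.

\emph{Coding.} Write $H=B\eta+\rho$ with $0\leq\rho<B$. Regard $\rho$,
$\sigma$ and the state of $\gamma$ as a control state, and number the
control states $0,\ldots,Q-1$. As counters $c_1,\ldots,c_e$ take those
of $\gamma$, followed by $(\eta,z)$ if $\sigma=0$ and by $(z,\eta)$ if
$\sigma=1$. Both rules now add a fixed vector, chosen according to the
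control state and zero tests. In particular, the second rule leaves the
last two counters unchanged. Let $p_1,\ldots,p_e$ be distinct primes.
For each $u\geq1$ coprime to all of them, place a copy of the graph on
the even numbers, representing the tuple with control state $j$ by
\[
2\,(Q\cdot u\,p_1^{c_1}\cdots p_e^{c_e}+j).
\]
Zero tests become tests of divisibility by constants, and updates become
multiplications by rational constants. The union of these copies is
therefore Presburger-definable.

On the odd numbers, add the edges $2x+1\to2y+1$ for all $x,y>0$ with
$2y=3x$. For each $q\geq0$ and each $u\geq1$ coprime to $6$, the values
$x=2^qu,\,2^{q-1}3u,\ldots,3^qu$ give a component that is a path with
$q$ edges. All remaining vertices are isolated. This proves (1). For
(2), let $v_a$ represent the start of a round with $\mathit{in}=a$, all
other counters zero, $H=z=\sigma=0$ and $u=1$. For (3), a vertex that
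represents no tuple has a finite component. Otherwise, run $M$ from
$\gamma$ until it halts or starts a round. \qed
\end{proof}

A \emph{monadic sentence} has the form
$\exists\vec z\,\exists\vec X\,\forall\vec w\,.\,\chi$. Here $\vec z$
and $\vec w$ range over vertices, $\vec X$ ranges over finite sets of
vertices, and $\chi$ is a quantifier-free formula built from $E$,
equality, membership and numerals.

\begin{lemma}\label{lem:monadic}
Truth of monadic sentences in $G$ is decidable with an oracle for $A$.
\end{lemma}
\begin{proof}
For each numeral in the sentence, walk backwards to the first vertex of
its component. This gives its position and tells which numerals share a
component. By Lemma~\ref{lem:graph}(3), the oracle tells whether the
component is finite, and in that case we compute its length.

Given witnesses $\vec z$ and $\vec X$, call a component \emph{active} if
it contains a numeral of the sentence or an entry of $\vec z$. We may
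delete from $\vec X$ all vertices of inactive components. Indeed, the
inactive components met by a tuple $\vec w$ can be mapped isomorphically
to distinct inactive components that are disjoint from the old sets. The
image of $\vec w$ satisfies the same atoms with the old sets as $\vec w$
does with the new ones.

The inactive part of $G$ has the same finite induced subgraphs as one
ray, so we can replace it by a ray. Hence the sentence is true if and
only if the following is possible. To the components of the numerals,
add at most $|\vec z|$ components, each a finite path or, if $G$ has
rays, a ray. Choose $\vec z$ and $\vec X$ inside all these components,
so that $\forall\vec w\,.\,\chi$ holds in their disjoint union with one
further ray. Whether $G$ has rays is a single bit, independent of the
sentence. The condition involves a bounded number of initial segments of
$\N$ with successor, whose lengths are known or existentially quantified.
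It is thus a sentence of the weak monadic theory of one successor, which
is decidable \cite{Buchi}. \qed
\end{proof}

\subsection{Uniform Model Property}

Partition $\Z^2$ into \emph{blocks}: $B_v=\{(v,i)\mid 0\leq i<v\}$ for
$v>0$, and $B_0$ is the infinite remainder, which contains $\nil$. Let
$R$ be the union of the sets $B_v\times B_w$ with $E(v,w)$. This relation
is Presburger-definable. For $K\subseteq\Z^2$, a \emph{pattern} over $K$
is a tuple $p\in(K\cup\{\self\})^k$. We write $p[\ell]$ for the result of
replacing $\self$ by $\ell$. A set $S$ \emph{follows} $p$ in $h$ if
$h(\ell)=p[\ell]$ for all $\ell\in S$.

By (\ref{eq:reach}), we cannot expect a computable bound on the size of
models. The next lemma shows that, outside a set of bounded size, a
model needs to store only one pattern per block.

\begin{lemma}\label{lem:uniform}
From a wand-free sentence $\exists\vec x\forall\vec y\,.\,\varphi$ one
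can compute numbers $\kappa$ and $N\geq\kappa+n$ with the following
property. If the sentence is satisfiable over $(\Z^2,R)$, then there are
a model and a set $K=K_0\cup B_1\cup\cdots\cup B_N$, with
$|K_0|\leq\kappa$, such that:
\begin{enumerate}
\item $K_0$ contains the values of $\vec x$ and of the constants of the
  sentence, including $\nil$, and every cell with address in $K$ has its
  fields in $K$;
\item $B_0\setminus K$ is unallocated, and for each $v>N$ the set
  $B_v\setminus K$ is unallocated or follows a pattern over $K$;
\item if fewer than $r$ cells have their address in $K$, there are no
  other cells.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(s,h)$ be a model. Choose $\min(\|h\|,r)$ cells. Let $K_0$ consist
of their addresses and fields and of the values of $\vec x$ and the
constants. Then $|K_0|\leq\kappa:=m+r(k+1)$.

Call a set $S$ of locations \emph{uniform} if either $S$ is disjoint
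from $\dom(h)$, or $S\subseteq\dom(h)$ and each of the $k$ fields, as a
function on $S$, is the identity, is constant, or is \emph{scattered},
meaning injective without fixed points. A function on $q^2+q$ points has
$q$ fixed points or $q^2$ other points. In the second case it is constant
or injective on $q$ of those. Put $D=(3k+1)m+1$. Keeping the allocated or
the unallocated half of a set and applying this observation $k$ times, we
compute $N'\geq D$, independent of $h$, such that any $N'$ locations
include a uniform set of size $D$. Let $N=\kappa+N'$, which fixes $K$.

For $v=0$ and for each $v>N$, choose a uniform set
$S_v\subseteq B_v\setminus K$ of size $D$, with $S_0$ unallocated. Call
$v$ \emph{live} if $S_v$ follows a pattern $p_v$ over $K$. Only finitely
many $v$ are live. Define the finite heap $h'$ to consist of
\begin{itemize}
\item the cells of $h$ whose address and fields all lie in $K$, and
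\item the cells $(\ell,p_v[\ell])$, for live $v$ and
  $\ell\in B_v\setminus K$.
\end{itemize}
The chosen cells belong to $h'$, and $h'=h$ if $\|h\|<r$. So $h'$
satisfies (1)--(3), and $\min(\|h'\|,r)=\min(\|h\|,r)$.

Fix values for $\vec y$. By Lemma~\ref{lem:view}, it suffices to find
other values that have in $h$ the view that these have in $h'$. Write the
set of values of all $m$ terms as $Y=Y_0\cup\{\ell_1,\ldots,\ell_q\}$,
where $Y_0=Y\cap K$ and the $\ell_i\in B_{w_i}\setminus K$ are distinct.
Choose $a_i\in S_{w_i}$ for $i=1,\ldots,q$ in turn so that, with
$Z_i=Y_0\cup\{a_1,\ldots,a_{i-1}\}$:
\begin{enumerate}
\item[(a)] $a_i\notin Z_i$, and $a_i$ is not a field of a cell of $h$
  with address in $Z_i$;
\item[(b)] $a_i$ is not the value of a constant field of any of
  $S_{w_1},\ldots,S_{w_q}$;
\item[(c)] no scattered field of $S_{w_i}$ maps $a_i$ into $Z_i$.
\end{enumerate}
These conditions exclude at most $(m+km)+km+km<D$ locations, so the
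choice is possible. Replace each $\ell_i$ by $a_i$, and let
$Z=Y_0\cup\{a_1,\ldots,a_q\}$. This fixes the values of $\vec x$ and the
constants. It preserves equalities and blocks, hence all pure atoms. It
remains to compare the cells of $h$ that lie within $Z$ with the cells
of $h'$ that lie within $Y$.

Consider an address in $Y_0$. By (a), its cell in $h$ lies within $Z$
exactly when all its fields are in $Y_0$. This is also exactly when $h'$
has a cell at that address lying within $Y$, and then the two cells are
equal.

Next consider $a_i$ with $w_i$ live. The two cells are
$(a_i,p_{w_i}[a_i])$ and $(\ell_i,p_{w_i}[\ell_i])$. They lie within $Z$
and $Y$, respectively, exactly when all locations in $p_{w_i}$ belong to
$Y_0$, and then they correspond.

Finally, let $w_i$ not be live, so that $h'$ has no cell at $\ell_i$. If
$h$ has a cell at $a_i$, then $S_{w_i}$ has a constant field with value
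outside $K$, or a scattered field. In the first case the value is outside
$Z$ by (b). In the second case the value at $a_i$ is not in $Z_i$ by (c),
is not $a_i$, and is not a later $a_j$ by (a). In neither case does the
cell lie within $Z$. The two views are therefore equal. \qed
\end{proof}

This is where the absence of the wand matters: $a_i$ may be allocated
although $\ell_i$ is not, and only the full view records the difference.

\subsection{Pairs of Integers as Locations}

\begin{theorem}\label{thm:degrees}
From an index of an r.e.\ set $A$ one can compute a Presburger definition
of a binary relation $R$ on $\Z^2$ such that, for every $k\geq1$, the
problem $\Sat^-_k(\Z^2,R)$ is Turing-equivalent to $A$.
\end{theorem}
\begin{proof}
Take the relation $R$ above. Sentence (\ref{eq:reach}), started at the
numeral $(v_a,0)$, forces the allocation of all blocks that come after
$v_a$ on its path. These blocks are finite, nonempty and do not contain
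$\nil$. The sentence is thus satisfiable if and only if the path is
finite, that is, if and only if $a\in A$.

Conversely, given a wand-free sentence, we express the existence of a
model as in Lemma~\ref{lem:uniform} by finitely many monadic sentences. A
\emph{frame} consists of formal elements $e_1,\ldots,e_b$ standing for
$K$, with $b\leq\kappa+N^2$, a heap on these elements, and an assignment
of elements to $\vec x$ and the constants. Two constants receive the same
element exactly when they denote the same location. There are finitely
many frames, and each has finitely many patterns.

For a given frame, introduce a vertex variable $z_i$ for the block of
$e_i$. For each pattern $p$, introduce a set variable $X_p$ for the set
of $v>N$ such that $B_v\setminus K$ follows $p$. These data describe a
state of the form given in Lemma~\ref{lem:uniform} if and only if:
\begin{itemize}
\item $z_i$ is the correct vertex whenever $e_i$ is assigned to a
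  constant;
\item each $v\in[1,N]$ occurs exactly $v$ times in $\vec z$, and at most
  $\kappa$ entries of $\vec z$ lie outside $[1,N]$;
\item the $X_p$ are pairwise disjoint, avoid $[0,N]$, and are empty if
  the frame has fewer than $r$ cells.
\end{itemize}
These conditions are universal formulae over $G$. When they hold, the
frame determines $\min(\|h\|,r)$.

The \emph{shape} of a valuation of $\vec y$ specifies which variables
denote which $e_i$, and how the others are grouped into $q\leq n$
distinct locations outside $K$. The blocks of these $q$ locations are
given by vertices $w_1,\ldots,w_q\notin[1,N]$. Every choice of such
vertices is possible, because each of their blocks has at least $n$
locations outside $K$. The view is determined by the frame, the shape,
the edges among $\vec z$ and $\vec w$, and the memberships $w_i\in X_p$.
By Lemma~\ref{lem:view} we can therefore compute, for each shape, a
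quantifier-free formula in $\vec z,\vec w,\vec X$ that gives the truth
value of $\varphi$. Requiring it for all shapes and all $\vec w$ outside
$[1,N]$ expresses $\forall\vec y\,.\,\varphi$.

We obtain one monadic sentence per frame, and the input is satisfiable
if and only if one of them is true in $G$. Lemma~\ref{lem:monadic}
decides this with an oracle for $A$. \qed
\end{proof}

There are r.e.\ degrees strictly between those of the decidable sets and
of the halting problem \cite{Soare}. For the corresponding relations,
satisfiability is undecidable, but the halting problem does not reduce
to it. Moreover, the set of indices of decidable r.e.\ sets is
$\Sigma^0_3$-complete \cite{Soare}. Since our problems are uniformly
r.e., we obtain:

\begin{corollary}
For each $k\geq1$, the set of Presburger definitions of binary relations
$R$ on $\Z^2$ such that $\Sat^-_k(\Z^2,R)$ is decidable is
$\Sigma^0_3$-complete.
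\end{corollary}

\subsection{Integer Locations}

We now use the graph without blocks. In the next two lemmas, $E$ is any
Presburger-definable binary relation on $\Z$ and $k\geq1$ is arbitrary.

\begin{lemma}\label{lem:finite}
Suppose that all components of $(\Z,E)$ are finite, that all except
possibly that of $\nil$ are directed paths, and that each finite length
occurs infinitely often. Then $\Sat^-_k(\Z,E)$ is decidable.
\end{lemma}
\begin{proof}
Let $(s,h)$ be a model and define $K_0$ as in Lemma~\ref{lem:uniform}.
Let $K$ be the union of $K_0$ with the components of the constants of the
sentence. These components can be computed, so $|K|$ has a computable
bound. The rest of $K$ induces a disjoint union of paths. Hence there is
an isomorphism $\iota$ from the subgraph induced by $K$ onto a union of
whole components, which fixes the components of the constants. Let $h'$
be the image under $\iota$ of the cells of $h$ that lie within $K$, and
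give $\vec x$ the values $\iota(s(\vec x))$. As before,
$\min(\|h'\|,r)=\min(\|h\|,r)$.

Given values for $\vec y$, apply $\iota^{-1}$ to those in $\iota(K)$. Map
the components of the others isomorphically to distinct components that
avoid $K$ and all addresses and fields of $h$. The new values have in
$h$ the view that the given ones have in $h'$. So $h'$ gives a model with
at most $|K|$ cells, and the existence of such a model is a Presburger
sentence. \qed
\end{proof}

\begin{lemma}\label{lem:ray}
Suppose that $a_0,a_1,\ldots$ are distinct nonzero integers and that
$a_{i+1}$ is the only $E$-successor of $a_i$, for all $i$. Then
$\Sat^-_k(\Z,E)$ is $\Sigma^0_1$-complete.
\end{lemma}
\begin{proof}
Identify the letters of the queue program $P$ with distinct integers
outside $\{a_0,a_2,a_4,\ldots\}$. For an input $u_0\ldots u_{j_0-1}$,
take the conjunction of the atoms $a_{2i}\pto u_i$ for $i<j_0$, the atom
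$a_1\pto a_{2j_0}$ and, for each rule $P(b_0b_1b_2)=c_0\ldots c_{q-1}$,
the universal closure of
\begin{multline*}
\bigwedge_{i<4}E(x_i,x_{i+1})\wedge\bigwedge_{i<2q}E(y_i,y_{i+1})\wedge
\bigwedge_{i<3}x_{2i}\pto b_i\ \wedge\ x_1\pto y_0\\
\Rightarrow\ \bigwedge_{i<q}y_{2i}\pto c_i\ \wedge\ x_3\pto y_{2q}.
\end{multline*}
By induction on the run, every model contains the cell $(a_{2i},u_i)$
for each position $i$ of the trace, and the cell $(a_{2i+1},a_{2j_i})$
for each step $i$ that is reached. A model can thus exist only if $P$
halts. If $P$ halts, these cells form a finite heap. In that heap a true
premise forces $x_0=a_{2i}$ and $y_0=a_{2j_i}$ for a step $i$ that applies
the rule in question, so the conclusion holds. \qed
\end{proof}

Lemma~\ref{lem:finite} applies to $2y=3x$. Lemma~\ref{lem:ray} applies to
$y=2x$ and to $y=x+1$. Difference bounds, and hence octagons, therefore
give undecidability, much as successor does for quantified array
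formulae \cite{BMS}.

\begin{theorem}\label{thm:integers}
Let $k\geq1$, and let $E$ range over the Presburger-definable binary
relations on $\Z$.
\begin{enumerate}
\item It is $\Pi^0_2$-hard to tell from a definition of $E$ whether
  $\Sat^-_k(\Z,E)$ is decidable.
\item For every decidable set $S\subseteq\N$ there is an $E$ such that
  $\Sat^-_k(\Z,E)$ is decidable and $S$, written in unary, reduces to it
  in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $E$ from Lemma~\ref{lem:graph}, with the negative integers isolated.
If $A=\N$, all components are finite and Lemma~\ref{lem:finite} applies.
Otherwise there is a ray and Lemma~\ref{lem:ray} applies. The condition
$A=\N$ is $\Pi^0_2$-complete \cite{Soare}, which proves (1).

For (2), take the queue program of a Turing machine that decides $S$ in
unary, and let $J(a)$ be the length of its trace on input $a$. Choose
$M_0$ so that it halts on every $a$, after more than $2J(a)$ steps. Then
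$A=\N$, so satisfiability is decidable. The path from $v_a$ has more than
$2J(a)$ edges, and hence has room for all cells forced in the proof of
Lemma~\ref{lem:ray}. Write the sentence of that proof for this program
and this path, with negative integers as letters. Add
$\forall x\,.\,\neg(x\pto c)$ for each letter $c$ that carries the
rejecting state. The result is satisfiable if and only if $a\in S$. It
mentions the first $O(a)$ vertices of the path. Since $v_a$ has $O(a)$
bits and $E$ is a fixed piecewise affine map, they can be computed in
time polynomial in $a$. \qed
\end{proof}

\section{Decidability and Complexity with the Magic Wand}

With the wand and two fields, equality alone gives undecidability
\cite{EIP}. We therefore take $k=1$, and let $\LL$ be any location
structure. Two locations are \emph{twins} if exchanging them, and fixing
all others, preserves every relation of $\LL$. This is an equivalence
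relation. The truth of a pure atom depends only on the twin classes of
its arguments and on the equalities between them.

\subsection{Small Model Property}

\begin{lemma}\label{lem:small}
Suppose that $\LL$ has finitely many twin classes, $c$ of which are
infinite. Then every satisfiable sentence with one field has a model with
$O(r\,(n+1)\,c^{n+1})$ cells, where the constant depends on $\LL$.
\end{lemma}
\begin{proof}
Take a model $(s,h)$ with as few cells as possible. Let $C$ consist of
the values of $\vec x$ and the constants, all finite twin classes, and
$\min(\|h\|,r)$ allocated locations. Thus $|C|=O(r)$. The changes below
never deallocate an element of $C$, so they preserve $\min(\|h\|,r)$.
Call a location \emph{fresh} if it is outside $C$ and is neither an
address nor a field of $h$. Every location outside $C$ has infinitely
many fresh twins.

Let $W$ be the set of locations reachable from $C$ by following $h$, and
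delete all cells with address outside $W$. Given values for $\vec y$ in
the new heap, replacing those outside $W$ by distinct fresh twins gives
the same full view in $h$. The new heap is thus a model, and minimality
gives $\dom(h)\subseteq W$.

Call an element of $W$ a \emph{junction} if it is in $C$, is unallocated,
or has at least two predecessors. Adding the forward orbits of the
elements of $C$ one at a time creates at most one junction outside $C$
each time. So there are at most $2|C|$ junctions, and the rest of $W$
consists of at most $2|C|$ chains, each starting at the successor of a
junction.

Suppose that a chain $\ell_1,\ell_2,\ldots$ has at least
$(n+1)(c^{n+1}+1)$ elements. Then there are $i$ and $j\geq i+n+1$ such
that $\ell_{i+e}$ and $\ell_{j+e}$ are twins for $e=1,\ldots,n+1$.
Redirect $\ell_{i+n+1}$ to $h(\ell_{j+n+1})$, and deallocate
$\ell_{i+n+2},\ldots,\ell_{j+n+1}$. Any valuation of $\vec y$ omits some
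$\ell_{i+e}$ with $1\leq e\leq n+1$. In the valuation, simultaneously
replace $\ell_{i+f}$ by $\ell_{j+f}$ for $e<f\leq n+1$, and the
deallocated locations by distinct fresh twins. The result has in $h$ the
full view that the original has in the new heap: the omitted location
$\ell_{i+e}$ corresponds to the omitted segment
$\ell_{i+e},\ldots,\ell_{j+e}$, and the remaining pointers correspond one
to one. The new heap is a smaller model, which is a contradiction. \qed
\end{proof}

\subsection{Lists of Records}

A cell with one field has no room for data once it is part of a list. We
store data in the choice of the addresses instead. In this subsection,
pure formulae are quantifier-free and may contain locations as
\emph{parameters}. In the sentences we build, the parameters become
existential variables. Call a pure formula \emph{abundant} if it is
satisfied by repetition-free tuples that avoid any given finite set. A
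\emph{bit formula} is a formula $\delta(z_1,\ldots,z_g)$ such that both
$\delta$ and $\neg\delta$ are abundant.

\begin{lemma}\label{lem:header}
Fix a bit formula. For each $q$ one can construct, in time polynomial in
$q$, an abundant formula $\hd(z_1,\ldots,z_\Lambda)$ that does not
mention its last $q$ variables and has the following property. In an
infinite concatenation of $\Lambda$-tuples that satisfy $\hd$, a factor
of length $\Lambda$ satisfies $\hd$ only if it starts where one of these
tuples starts.
\end{lemma}
\begin{proof}
By Ramsey's theorem, $\delta$ is constant on the increasing $g$-tuples of
some infinite sequence of distinct locations. Negating $\delta$ if
necessary, assume it is false there. The \emph{window} at position $i$ of
a sequence consists of the $g$ entries starting at $i$. Put $M=g+q$ and
$\Lambda=2M$. Let $\hd$ say that $\delta$ is false on the windows at
$1,\ldots,M$ and true on the window at $M+1$. This mentions only the
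first $M+g=\Lambda-q$ variables.

For abundance, take $M+g-1$ unused members of the Ramsey sequence, in
order, followed by an unused tuple that satisfies $\delta$. The first
true window is preceded by at least $M$ false ones. Take it together
with the $M$ entries before it, and append $q$ unused locations.

Now let a factor start $o$ places after the start of a tuple, with
$0<o<2M$, and suppose that it satisfies $\hd$. If $o\leq M$, the window
at $M+1$ of that tuple would be false. If $o>M$, the window at $o+M+1$
would be true, but it is among the first $M$ windows of the next tuple.
Both cases are impossible. \qed
\end{proof}

For $\Lambda$-tuples of variables, let $\rec(\vec x_0,\ldots,\vec x_p)$
say that $\hd(\vec x_0)$ holds and that $z\pto z'$ holds for all
consecutive entries $z,z'$ of the concatenation
$\vec x_0\ldots\vec x_p$. A \emph{record} is a $\Lambda$-tuple that
satisfies $\rec$, and its last $q$ entries are its \emph{payload}. The
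formula $\alloc(y)\equiv y\not\approx\nil\wedge(y\mapsto y\wand\bot)$
says that $y$ is allocated and is not $\nil$. It is our only use of the
wand. Consider
\begin{equation}\label{eq:list}
\big(\forall x\forall y\,.\,x\pto y\Rightarrow\alloc(y)\big)\ \wedge\
\big(\forall\vec x\forall\vec x'\,.\,\rec(\vec x,\vec x')\Rightarrow
\hd(\vec x')\big).
\end{equation}
We shall use two facts about this sentence.
\begin{description}
\item[(F1)] In any model, whatever the values of the parameters,
  following the pointers from a record gives an infinite sequence of
  records. It is ultimately periodic, because the heap is finite.
\item[(F2)] Give the parameters their intended values, and take finitely
  many disjoint repetition-free $q$-tuples that avoid $\nil$. By
  Lemma~\ref{lem:header}, we can extend them to disjoint tuples that
  satisfy $\hd$ and join these, in any order, into a circular list. This
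  list satisfies (\ref{eq:list}) and has no other records.
\end{description}
A group of $g$ payload entries stores one bit, namely the value of
$\delta$ on them. The next lemma allows one record to refer to another.

\begin{lemma}\label{lem:matching}
If $\LL$ has infinitely many twin classes, there are a pure formula
$\theta(x,\vec y)$, locations $a_t$ and tuples $\vec b_t$, for $t\in\N$,
such that $\theta(a_s,\vec b_t)$ holds if and only if $s=t$. All the
$a_t$ and all entries of the $\vec b_t$ are distinct from each other and
from $\nil$.
\end{lemma}
\begin{proof}
Let $e_0,e_1,\ldots$ lie in distinct twin classes. For $i<j$, there are a
literal $\alpha(x,y,\vec z)$ and a repetition-free tuple $\vec c_{ij}$
avoiding $e_i$ and $e_j$ such that $\alpha(e_i,e_j,\vec c_{ij})$ is true
and $\alpha(e_j,e_i,\vec c_{ij})$ is false. Up to renaming there are
finitely many literals. By Ramsey's theorem we may assume that $\alpha$
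is the same for all $i<j$, and that the truth values of
\[
F(p,q,i,j)\equiv\alpha(e_p,e_q,\vec c_{ij})
\qquad\text{and}\qquad\text{``$e_p$ occurs in $\vec c_{ij}$''}
\]
depend only on the order and equalities among the indices. The second
statement is then always false. For $p\in\{i,j\}$ this holds by choice.
For any other position of $p$, suitable $i$ and $j$ leave more indices in
that position than $\vec c_{ij}$ has entries.

The sequence $F(0,1,0,1)$, $F(2,1,0,1)$, $F(2,0,0,1)$, $F(1,0,0,1)$
starts with true and ends with false, and each step changes one argument.
Exchanging $x$ and $y$ in $\alpha$ if necessary, we find $q\leq2$ such
that $F(p,q,0,1)$ is not constant on $p\in\{0,1,2\}\setminus\{q\}$. Choose
such a $p$ with $F(p,q,0,1)\neq F(3,q,0,1)$. Put $d_t=e_{3t+p}$ and
$\vec g_t=(e_{3t+q},\vec c_{3t,3t+1})$. Then $\alpha(d_s,\vec g_t)$ has a
fixed value $\lambda$ for $s<t$, a fixed value $\mu$ for $s=t$, and a
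fixed value $\rho\neq\mu$ for $s>t$. Each $\vec g_t$ is repetition-free
and contains no $d_s$.

Pass to a subsequence on which each coordinate of $\vec g_t$ is constant
or injective, and turn the constant coordinates into parameters. After
thinning out again, the remaining tuples $(d_t,\vec g_t)$ are pairwise
disjoint and avoid $\nil$. For odd $s$, the values
$\alpha(d_s,\vec g_{2t})$ and $\alpha(d_s,\vec g_{2t+1})$ differ exactly
when $s=2t+1$. So let $a_t=d_{2t+1}$ and
$\vec b_t=(\vec g_{2t},\vec g_{2t+1})$, and let $\theta$ say that these
two values differ. \qed
\end{proof}

\subsection{Arbitrary Location Structures}

\begin{theorem}\label{thm:wand}
Let $\LL$ be a countably infinite structure with finitely many relations.
Then $\Sat_1(\LL)$ is
\begin{enumerate}
\item \textsc{PSPACE}-complete, if there are finitely many twin classes
  and exactly one is infinite;
\item \textsc{NEXPTIME}-complete, if there are finitely many twin classes
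  and at least two are infinite;
\item $\Sigma^0_1$-hard, if there are infinitely many twin classes.
\end{enumerate}
If $\LL$ is arithmetic, the problem in case 3 is $\Sigma^0_1$-complete,
and one can decide from the definition of $\LL$ which case applies.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Guess a model as in Lemma~\ref{lem:small}, as a
finite graph whose vertices are labelled by twin classes. Include the
values of $\vec x$ and the constants, the finite classes, and $n$ fresh
locations from each infinite class. The class of a numeral can be
computed in polynomial time, since the classes are then fixed
Presburger-definable sets. Check every valuation of $\vec y$ in this
graph by Lemma~\ref{lem:view}. This takes nondeterministic exponential
time, and polynomial space if $c=1$. \textsc{PSPACE}-hardness needs no
relation other than equality \cite{CYO,EIPone}.

\emph{Lower bound in case 2.} Take $e$ and $e'$ in different infinite
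classes, and a literal with $\alpha(e,e',\vec c)$ true and
$\alpha(e',e,\vec c)$ false, where $\vec c$ avoids $e$ and $e'$. The same
holds for all twins of $e$ and $e'$ outside $\vec c$, so
$\alpha(z_1,z_2,\vec c)$ is a bit formula. We reduce from the
\textsc{NEXPTIME}-complete problem of tiling the $2^d\times2^d$ torus
when the first $d$ tiles of a row are prescribed \cite{BGG}. Let the
payload store $2d$ coordinate bits and a tile. In addition to
(\ref{eq:list}), require that some record exists, that each record stores
a valid tile, and that consecutive records have consecutive coordinates,
read as one number modulo $2^{2d}$. Require also that any two records
with equal coordinates have equal tiles, that any two with adjacent
coordinates have compatible tiles, and that the prescribed tiles are
respected. This is an $\exists^*\forall^*$ sentence of polynomial size. A
model gives a tiling by (F1), and a tiling gives a model by (F2).

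\emph{Lower bound in case 3.} The formula $\theta$ of
Lemma~\ref{lem:matching} is a bit formula, as the tuples $(a_t,\vec b_t)$
and $(a_{t+1},\vec b_t)$ show. Let the payload consist of one location,
the \emph{key}, a tuple of the length of $\vec b_t$, the
\emph{reference}, and bits that store a letter of the queue program $P$.
Write $[c](\vec x)$ when the letter of $\vec x$ is $c$. Write
$\link(\vec x,\vec y)$ for $\theta$ applied to the key of $\vec y$ and
the reference of $\vec x$. For an input $u_0\ldots u_{j_0-1}$, take the
conjunction of (\ref{eq:list}), of
\[
\exists\vec z_0\ldots\vec z_{j_0}\,.\,\rec(\vec z_0,\ldots,\vec z_{j_0})
\wedge\bigwedge_{i<j_0}[u_i](\vec z_i)\wedge\link(\vec z_0,\vec z_{j_0}),
\]
and, for each rule $P(b_0b_1b_2)=c_0\ldots c_{p-1}$, of the universal
closure of
\begin{multline*}
\rec(\vec x_0,\vec x_1,\vec x_2)\wedge\rec(\vec y_0,\ldots,\vec y_p)
\wedge\bigwedge_{i<3}[b_i](\vec x_i)\wedge\link(\vec x_0,\vec y_0)\\
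\Rightarrow\ \bigwedge_{i<p}[c_i](\vec y_i)\wedge\link(\vec x_1,\vec y_p).
\end{multline*}

In a model, let $\vec r_0,\vec r_1,\ldots$ be the sequence that (F1)
gives from $\vec z_0$. By induction on the run, $\vec r_i$ stores $u_i$
for each position $i$ of the trace, and $\link(\vec r_i,\vec r_{j_i})$
holds for each step $i$ that is reached. This argument does not depend on
the values of the parameters. An infinite trace would thus be ultimately
periodic, so $P$ halts.

Conversely, suppose that $P$ halts on reaching step $I$, and let $J=j_I$.
By (F2), build a circular list of records $\vec r_0,\ldots,\vec r_J$. Give
$\vec r_i$ the key $a_i$. Give it the reference $\vec b_{j_i}$ if
$i\leq I$, and $\vec b_{J+i}$ otherwise. These references are pairwise
disjoint. Store the letter $u_i$, or any letter if $i=J$, on unused
locations. Then $\link(\vec r_i,\vec r_j)$ holds exactly when $i\leq I$
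and $j=j_i$. A true premise therefore describes a step $i<I$ of the run,
and its conclusion holds. The list is a model.

Finally, if $\LL$ is arithmetic, $\Sat_1(\LL)$ is r.e.\ and the twin
relation has a computable Presburger definition. There are finitely many
classes exactly when some bounded set meets them all, and a class is
infinite exactly when it is unbounded. Each of the three cases is thus
expressed by a Presburger sentence. \qed
\end{proof}

On $\Z$, for instance, a parity test or a sign test falls under case~2.
The order and the relation $2y=3x$ both fall under case~3.

\section{Conclusions and Future Work}

For the one-field $\exists^*\forall^*$ fragment with the magic wand, the
arithmetic lower bound of \cite{RIS} extends to every finite set of
relations with infinitely many twin classes, and to no other. Without
the wand, no effective criterion exists, even for one
Presburger-definable binary relation on $\Z$. On $\Z^2$, one such
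relation can give satisfiability any r.e.\ Turing degree.

We do not know whether intermediate degrees occur for
Presburger-definable relations on $\Z$ itself, since our construction
uses the second coordinate to form blocks of unbounded size. The exact
complexity of recognizing the decidable wand-free cases over $\Z$ is also
open: the problem is $\Pi^0_2$-hard and belongs to $\Sigma^0_3$.

\end{document}
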